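\documentclass[aip,amsmath,amssymb,preprint]{revtex4-1}

\usepackage[british]{babel}
\usepackage{amsthm}
\usepackage[T1]{fontenc}
\usepackage{hyperref}

\newtheorem{thm}{Theorem}
\newtheorem{lem}[thm]{Lemma}
\theoremstyle{remark}
\newtheorem{rmk}[thm]{Remark}

\newcommand{\eps}{\varepsilon}
\newcommand{\dd}{\,\mathrm{d}}
\DeclareMathOperator{\sech}{sech}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}

\begin{document}

\title{Pulse control in a singularly perturbed reaction-diffusion model:
a short proof and a correction}
\author{Claude}
\date{Autonomous unpublished manuscript}


\begin{abstract}
Veerman and Schneider stated a theorem on when the singular pulse of a
two-component reaction-diffusion model can be stabilised by proportional
feedback on its narrow component, for sufficiently strong scale separation.
We give a short proof of two of its four assertions. The other two are false
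as stated. We give counterexamples, and prove corrected versions by the same
argument. One correction is complete; the other leaves an explicit band of
parameters undecided.
\end{abstract}

\maketitle

\begin{quotation}
Feedback on one component of a pulse may or may not remove its instability.
For the model of Veerman and Schneider, this question becomes elementary when
the eigenvalue problem is written as an integral equation, in which the small
parameter can be set to zero. Their stabilisation result then follows from one
inequality, and their obstruction from the sign of a function at one point.
The same calculation shows that their description of the controllable region
has to be amended in two places.
\end{quotation}

\section{Introduction}

When two reacting substances diffuse at very different rates, they can form a
stationary pulse in which one component is much narrower than the other. The
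existence and the spectrum of such singular pulses have been analysed for large
classes of systems, by geometric singular perturbation theory and a slow-fast
factorisation of the Evans function.\cite{DGK01,DV15} Many of these pulses are
unstable.

Following the idea of noninvasive control due to Pyragas,\cite{Pyr92} Veerman
and Schneider\cite{VS23} added to a model system a feedback term that vanishes
on the pulse. Their main result, Theorem~1 of Ref.~\onlinecite{VS23}, makes four
assertions, numbered 1, 2, 3(a) and 3(b), about when this feedback can stabilise
the pulse. Its proof, the only one we know of, imports the factorisation and the
zero-pole cancellation of Ref.~\onlinecite{DV15}. It then computes a
Weyl--Titchmarsh--Kodaira expansion in Legendre functions, and locates the roots
of the resulting equation in a six-part lemma.

Our aim is a simpler proof. The theorem cannot be proved exactly as it stands,
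because \emph{assertions 1 and 2 are false}. We prove 3(a) and 3(b) in full, and
decide assertion~1 in every case that it covers. For assertion~2 we give a
region where it holds and a region where it fails, with a band between them that
we do not decide. The singular limit is taken by dominated convergence, and the
eigenfunction expansion is replaced by the integrals of three powers of
$\sech^2$. From Refs.~\onlinecite{DV15} and~\onlinecite{VS23} we use only the
existence of the pulse.

Several ingredients have precedents. Our limiting characteristic equation is
equivalent to that of Ref.~\onlinecite{VS23}, where the spectral decomposition
of the fast operator and the intermediate value argument for instability also
appear. Passing to the singular limit within the eigenvalue problem goes back to
Nishiura and Fujii.\cite{NF87} Our integral equation is of Birman--Schwinger
type; see Ref.~\onlinecite{GLM07} for the relation between such equations and
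Evans functions. The identity $Lw=w^2$ used below, and the tracking of roots on
the imaginary axis, are standard for nonlocal eigenvalue
problems.\cite{Wei99,WW03} Chi, Kong and Wei\cite{CKW26} use spectral measures
and their moments to classify such problems when the nonlocal coefficient does
not depend on the eigenvalue.

Section~\ref{sec:model} fixes the setting, and Section~\ref{sec:stability}
introduces the eigenvalue problem. Section~\ref{sec:main} contains the theorem,
the counterexamples and an outline of the proof. Open points are collected in
Section~\ref{sec:conclusion}. The complete proof is in Appendix~\ref{app:proof}.

\section{Model, patterns and control}\label{sec:model}

\subsection{Model}

The model of Ref.~\onlinecite{VS23} is
\begin{subequations}\label{eq:model}
\begin{align}
 u_t &= u_{xx}-u+\frac{1}{3\eps}f(u)^2T_o(u)\,v^2,\label{eq:model_u}\\
 v_t &= \eps^2v_{xx}-v+f(u)v^2,\label{eq:model_v}
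\end{align}
\end{subequations}
where $x\in\mathbb{R}$, the functions $f$ and $T_o$ are smooth, and $\eps>0$ is
small.

\subsection{Patterns}

Put $\xi=x/\eps$ and $w(\xi)=\frac32\sech^2(\xi/2)$. Then $w''-w+w^2=0$, and the
substitution $t=\tanh(\xi/2)$ gives
\begin{equation}\label{eq:moments}
 \int_{\mathbb{R}} w^2=6,\qquad \int_{\mathbb{R}} w^3=\frac{36}{5},\qquad
 \int_{\mathbb{R}} w^4=\frac{324}{35}.
\end{equation}
Let $u_*>0$ be a simple root of $u^2=T_o(u)^2$ with $f(u_*)\neq0$. As in
Ref.~\onlinecite{VS23}, we consider the associated singular pulse, constructed
in Ref.~\onlinecite{DV15}. This is a stationary solution $(u_p,v_p)$ of
\eqref{eq:model} that tends to zero at infinity and satisfies
\begin{equation}\label{eq:pulse}
 u_p=u_*e^{-|x|}+o(1),\qquad v_p=\frac{w(\xi)}{f(u_*)}+o(1)
\end{equation}
uniformly on $\mathbb{R}$ as $\eps\to0$. Our results depend on the two numbers
\begin{equation}\label{eq:ab}
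 a=u_*\rho,\qquad b=u_*\frac{f'(u_*)}{f(u_*)},\qquad\text{where}\quad
 \rho=2\frac{f'(u_*)}{f(u_*)}+\frac{T_o'(u_*)}{T_o(u_*)}.
\end{equation}
The proof in Ref.~\onlinecite{VS23} assumes $f(u_*)>0$, in which case $b$ has
the sign of $f'(u_*)$.

\subsection{Control}

The controlled system consists of \eqref{eq:model_u} and
\begin{equation}\label{eq:control}
 v_t=\eps^2v_{xx}-v+f(u)v^2+\ell(v-v_p),
\end{equation}
where $\ell:\mathbb{R}\to\mathbb{R}$ vanishes at zero and is continuously
differentiable there. The pulse is still a solution. The linearisation depends
on $\ell$ only through the \emph{gain} $k=-\ell'(0)$, and every real gain is
realised by $\ell(y)=-ky$.

\section{Pulse stability and the characteristic function}\label{sec:stability}

Put $c=u_*f(u_*)$, and linearise the controlled system with the perturbation
$e^{\lambda t}(U(\xi),V(\xi)/c)$. For $\phi=(U,V)^T$ we obtain
\begin{equation}\label{eq:evp}
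 \bigl(\eps^2(1+\lambda)-\partial_\xi^2\bigr)U=\eps\,(M_\eps\phi)_1,\qquad
 \bigl(1+\lambda+k-\partial_\xi^2\bigr)V=(M_\eps\phi)_2,
\end{equation}
where
\begin{equation}\label{eq:M}
 M_\eps(\xi)=\begin{pmatrix}
 \frac13(f^2T_o)'\,v_p^2 & \frac{2}{3c}f^2T_o\,v_p\\[2pt]
 c f'\,v_p^2 & 2f\,v_p\end{pmatrix},
\end{equation}
with $f$, $T_o$ and their derivatives evaluated at $u_p$. Since $M_\eps$ decays
at infinity, the linearised operator on $L^2(\mathbb{R})^2$ is a relatively
compact perturbation of a diagonal operator with constant coefficients. Its
essential spectrum is therefore
\begin{equation}\label{eq:ess}
 \bigl(-\infty,\,\max(-1,-1-k)\bigr],
\end{equation}
and the rest of its spectrum consists of eigenvalues.

We call the pulse \emph{stable} if the spectrum lies in $\re\lambda<0$, and
\emph{unstable} if it meets $\re\lambda>0$. The operator is sectorial, so for
smooth $\ell$ these properties imply nonlinear stability and instability in
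$H^1$, respectively (Ref.~\onlinecite{Hen81}, Section~5.1).

For $k\geq0$, the limit $\eps\to0$ of \eqref{eq:evp} leads to the characteristic
function
\begin{equation}\label{eq:E}
 E(\lambda)=\bigl(\sqrt{1+\lambda}-a\bigr)(\lambda+m)+\gamma N(\lambda+k),
 \qquad m=k-\frac54,\quad \gamma=-\frac{12}{5}\,b.
\end{equation}
Square roots are principal throughout. The function $N$ does not depend on any
parameter. We show in Lemma~\ref{lem:E} that
\begin{equation}\label{eq:N}
 N(z)=1+\int\frac{\dd\tau(\mu)}{z-\mu},\qquad
 \text{$\tau$ a positive measure of mass $\tfrac1{28}$ on $(-\infty,-\tfrac34]$}.
\end{equation}
We need nothing else about $N$. In particular, $|N(z)-1|\leq\frac1{21}$ for
$\re z\geq0$, and $N(z)>1$ for real $z\geq0$.

\section{Pulse stabilisation through proportional feedback control}
\label{sec:main}

We call the pulse \emph{controllable} if there is a gain, independent of $\eps$,
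for which it is stable for all sufficiently small $\eps$. We call it
\emph{uncontrollable} if there is an $\eps_0>0$ such that it is unstable for all
$\eps<\eps_0$ and all $k\in\mathbb{R}$, that is, for every control function
$\ell$.

\begin{thm}\label{thm:main}
Consider the pulse \eqref{eq:pulse} of system \eqref{eq:model} under the control
\eqref{eq:control}. Let $a$ and $b$ be given by \eqref{eq:ab}, and put
$\Gamma=(a-1)^2(a+1)$.
\begin{enumerate}
 \item If $a<1$, or if $a=1$ and $b<0$, then the pulse is controllable. Any
 sufficiently large fixed gain can be used.
 \item If $a>1$ and $b\geq0$, then the pulse is uncontrollable.
 \item Let $a>1$ and $b<0$.
 \begin{enumerate}
  \item If $|b|\geq\Gamma/2$, then the pulse is controllable, with gain
  $k=\frac54+\frac{12|b|}{5(a-1)}$.
  \item If $|b|\leq\Gamma/20$, then the pulse is uncontrollable.
 \end{enumerate}
\end{enumerate}
\end{thm}

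The four assertions of Theorem~1 of Ref.~\onlinecite{VS23}, where $f(u_*)>0$,
compare with this as follows.
\begin{itemize}
 \item \emph{Assertion 3(a): no control stabilises the pulse if $f'(u_*)>0$ and
 $\rho>1/u_*$.} This is contained in part~2.
 \item \emph{Assertion 3(b): some control does if $f'(u_*)>0$ and
 $\rho<1/u_*$.} This is contained in part~1.
 \item \emph{Assertion 1: no control does if $f'(u_*)=0$.} This is true for
 $a>1$ by part~2, and false for $a<1$ by part~1. The case $a=1$ does not occur,
 since $u_*$ would not be a simple root.
 \item \emph{Assertion 2: some control does if $f'(u_*)<0$.} This is true for
 $a\leq1$ by part~1, and in the region of part~3(a). It is false in the region
 of part~3(b). The numerical example of Ref.~\onlinecite{VS23}, with $a=2$ and
 $b=-3$, falls under part~3(a).
\end{itemize}

\begin{rmk}[Counterexample to assertion 1]
Take $f\equiv T_o\equiv1$, so that $u_*=1$ and $v_p=w$ exactly. The linearised
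operator is triangular, with diagonal entries $\partial_x^2-1$ and
$\partial_\xi^2-1+2w-k$. The second has the positive eigenfunction
$\sech^3(\xi/2)$, so the top of its spectrum is the corresponding eigenvalue
$\frac54-k$. With $\ell(y)=-2y$, the whole spectrum lies in
$(-\infty,-\frac34]$ for every $\eps$. The argument in Ref.~\onlinecite{VS23}
treats $\frac54$ as an unstable eigenvalue, but this is the value of the shifted
variable $\lambda+k$.
\end{rmk}

\begin{rmk}[Counterexample to assertion 2]
Take $f(u)=e^{-u}$, $T_o(u)=u^6$ and $u_*=1$. Then $a=4$, $b=-1$ and
$\Gamma=45$, so the pulse is uncontrollable by part~3(b). The unstable root is
easy to see: for every $k\geq0$ we have
$E(3)\leq-\frac72+\frac{12}{5}\cdot\frac{22}{21}<0$, so $E$ vanishes at some
$\lambda>3$. The step that fails in Ref.~\onlinecite{VS23} is statement~6 of
Lemma~4, which bounds $\re\lambda+k$ at all roots independently of the large
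gain $k$. In fact, whenever $a>1$ and $k$ is large, $E(0)<0$ and $E$ has a
positive root.
\end{rmk}

The proof of Theorem~\ref{thm:main} has three steps. We first invert the
left-hand sides of \eqref{eq:evp}, which gives an integral equation that is
continuous at $\eps=0$ and at $k=\infty$. Solving it at $\eps=0$ gives
\eqref{eq:E} and \eqref{eq:N}. Stability then follows from
$\re\bigl(E(\lambda)/\lambda\bigr)>0$, a positive-real argument of the kind
familiar in control theory, and part~2 follows from $E(a^2-1)\leq0$. Only
part~3(b), which has no counterpart in Ref.~\onlinecite{VS23}, needs a further
argument.

\section{Conclusion and outlook}\label{sec:conclusion}

For the model \eqref{eq:model} with small $\eps$, the effect of a large gain is
governed by the sign of $a-1$. Strong feedback freezes $v$, and the remaining
equation for $u$ has the unstable eigenvalue $a^2-1$ in the limit precisely when
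$a>1$. This is an instance of the classical principle that high-gain feedback
leaves the zero dynamics behind. For $a>1$, an intermediate gain still succeeds
if $b$ is sufficiently negative.

We have not decided controllability in the band $a>1$,
$\Gamma/20<-b<\Gamma/2$. Lemmas~\ref{lem:limit} and~\ref{lem:E} remain valid
there, so a finer study of the zeros of $E$ is the natural next step. The
half-line $a=1$, $b>0$ is treated neither here nor in Theorem~1 of
Ref.~\onlinecite{VS23}.

\section*{Data Availability Statement}

This work uses no data, and no proof relies on numerical computation.

\appendix

\section{Proof of Theorem \ref{thm:main}}\label{app:proof}

\subsection{Pulse stability and the singular limit}

We first observe that, for small $\eps$ and with $C$ independent of $\eps$,
\begin{equation}\label{eq:M0}
 |M_\eps(\xi)|\leq Ce^{-|\xi|/2},\qquad
 M_\eps(\xi)\to M_0(\xi):=\begin{pmatrix}\frac a3w^2&\frac23w\\[2pt]
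 bw^2&2w\end{pmatrix}\quad\text{pointwise as }\eps\to0.
\end{equation}
Indeed, $\partial_\xi^2v_p=(1-f(u_p)v_p)v_p$, and by \eqref{eq:pulse} the
bracket is at least $\frac14$ outside a fixed $\xi$-interval. The maximum
principle gives $|v_p|\leq Ce^{-|\xi|/2}$, and hence the bound. Next,
\eqref{eq:model_u} gives
$u_p(0)=\frac16\int e^{-\eps|\xi|}f(u_p)^2T_o(u_p)v_p^2\dd\xi$. Letting
$\eps\to0$ shows that $u_*=T_o(u_*)$. The limit in \eqref{eq:M0} now follows by
inserting \eqref{eq:pulse} into \eqref{eq:M}.

Let $P$ be the set of pairs $(\lambda,k)$ with $\re\lambda\geq0$,
$-1\leq k\leq\infty$ and $\re\lambda+k>-1$. Put $s=\sqrt{1+\lambda}$ and
$r=\sqrt{1+\lambda+k}$. For $\re\kappa>0$, the inverse of
$\kappa^2-\partial_\xi^2$ is convolution with $e^{-\kappa|\xi|}/(2\kappa)$. Thus
\eqref{eq:evp} becomes $\phi=K_\eps\phi$, where
\begin{equation}\label{eq:K}
 (K_\eps\phi)(\xi)=\int_{\mathbb{R}}
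 \begin{pmatrix}\dfrac{e^{-\eps s|\xi-\eta|}}{2s}&0\\
 0&\dfrac{e^{-r|\xi-\eta|}}{2r}\end{pmatrix}M_\eps(\eta)\phi(\eta)\dd\eta.
\end{equation}
This formula also makes sense at $\eps=0$. At $k=\infty$ we take the second row
to be zero.

We let $K_\eps$ act on $X=L^2(\mathbb{R},e^{-|\xi|/2}\mathrm{d}\xi)^2$. If
$\phi\in X$, then $M_\eps\phi\in L^2(\mathbb{R})^2$. So for $\eps>0$ and
$k<\infty$, the fixed points of $K_\eps$ in $X$ are exactly the $H^2$ solutions
of \eqref{eq:evp}. The measure defining $X$ is finite, and by \eqref{eq:M0} the
kernel of $K_\eps$ with respect to this measure is bounded by
$C(|s|^{-1}+|r|^{-1})$. Hence $K_\eps$ is Hilbert--Schmidt, with
\begin{equation}\label{eq:HS}
 \|K_\eps\|_{\mathrm{HS}}\leq C'\bigl(|s|^{-1}+|r|^{-1}\bigr).
\end{equation}

We use the standard properties of the regularised determinant $\det_2(I-K)$ of a
Hilbert--Schmidt operator $K$ (Ref.~\onlinecite{Sim05}, Chapter~9). It is
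continuous in the Hilbert--Schmidt norm and holomorphic along holomorphic
families. It equals $1$ at $K=0$, and vanishes exactly when $K$ has a nonzero
fixed point. Put $D_\eps(\lambda,k)=\det_2(I-K_\eps)$; we never need to compute
it. Dominated convergence, applied to the kernel, gives
\begin{equation}\label{eq:conv}
 D_{\eps_j}(\lambda_j,k_j)\to D_0(\lambda,k)\qquad
 \text{if $\eps_j\to0$ and $(\lambda_j,k_j)\to(\lambda,k)$ in $P$}.
\end{equation}
We call the zeros of $D_0(\cdot,k)$ the \emph{reduced eigenvalues} for the gain
$k$.

\begin{lem}\label{lem:limit}
\begin{enumerate}
 \item[(I)] Fix $0\leq k<\infty$. If there is no reduced eigenvalue with
 $\re\lambda\geq0$, then the pulse is stable for all sufficiently small $\eps$.
 \item[(II)] If for every $k\in[-1,\infty]$ there is a reduced eigenvalue with
 $\re\lambda>0$, then the pulse is uncontrollable.
\end{enumerate}
\end{lem}

\begin{proof}
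\textbf{(I)} Otherwise there are $\eps_j\to0$ and corresponding eigenvalues
$\lambda_j$ with $\re\lambda_j\geq0$. An operator with a nonzero fixed point has
norm at least $1$, so the $\lambda_j$ are bounded by \eqref{eq:HS}. By
\eqref{eq:conv}, any limit point is a reduced eigenvalue, a contradiction.

\textbf{(II)} Otherwise there are $\eps_j\to0$ and gains $k_j$ for which the
pulse is not unstable. By \eqref{eq:ess} we have $k_j\geq-1$, so we may assume
$k_j\to k\in[-1,\infty]$. The holomorphic functions $D_{\eps_j}(\cdot,k_j)$ have
no zeros in $\re\lambda>0$, and by \eqref{eq:conv} they converge there locally
uniformly to $D_0(\cdot,k)$. The limit has a zero by assumption, and tends to
$1$ as $\lambda\to+\infty$ by \eqref{eq:HS}. This contradicts Hurwitz's theorem.
\end{proof}

\subsection{An explicit expression for the characteristic function}

At $\eps=0$, the first row of \eqref{eq:K} does not depend on $\xi$. A fixed
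point therefore has constant $U$. Since $\int w^2=6$, the equation
$\phi=K_0\phi$ reads
\begin{equation}\label{eq:reduced}
 (s-a)U=\frac13\int wV,\qquad (\lambda+k-L)V=bUw^2,
\end{equation}
with $U\in\mathbb{C}$, $V\in H^2(\mathbb{R})$ and $L=\partial_\xi^2-1+2w$. For
$k=\infty$, the second equation is replaced by $V=0$.

The operator $L$ is self-adjoint, and $Lw=w^2$. With $S=\sech(\xi/2)$, the
functions $S^3$, $w'$ and $4S-5S^3$ are eigenfunctions of $L$ with eigenvalues
$\frac54$, $0$ and $-\frac34$. They have no, one and two zeros, respectively. By
Sturm's oscillation theorem these eigenvalues are simple, and the rest of the
spectrum lies below $-\frac34$.

\begin{lem}\label{lem:E}
There is a function $N$ of the form \eqref{eq:N} with the following property.
Let $0\leq k<\infty$, $\re\lambda\geq0$ and $\lambda+k\neq0$. Then $\lambda$ is
a reduced eigenvalue if and only if $E(\lambda)=0$, with $E$ as in \eqref{eq:E}.
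\end{lem}

\begin{proof}
Let $\sigma$ be the spectral measure of $L$ for the vector $w$. As $w\perp w'$,
it is supported in $(-\infty,-\frac34]\cup\{\frac54\}$. Hence
\[
 \mathrm{d}\tau(\mu)=\tfrac5{36}\,\mu\bigl(\mu-\tfrac54\bigr)\dd\sigma(\mu)
\]
is a positive measure on $(-\infty,-\frac34]$. Since $Lw=w^2$, the first two
moments of $\sigma$ are $\int w^3$ and $\int w^4$. By \eqref{eq:moments}, the
mass of $\tau$ is $\frac5{36}(\frac{324}{35}-9)=\frac1{28}$. We define $N$ by
\eqref{eq:N}.

Put $z=\lambda+k$. If $z\neq\frac54$, then $z-L$ is invertible, and
\[
 \bigl(z-\tfrac54\bigr)\int w\,(z-L)^{-1}w^2
 =\int\frac{\mu\,(z-\frac54)}{z-\mu}\dd\sigma
 =\int\Bigl(\mu+\frac{\mu(\mu-\frac54)}{z-\mu}\Bigr)\dd\sigma
 =\frac{36}5N(z).
\]
So \eqref{eq:reduced} is equivalent to $V=bU(z-L)^{-1}w^2$ and $E(\lambda)U=0$,
as claimed.

If $z=\frac54$, then $E(\lambda)=\gamma N(\frac54)$ vanishes exactly when $b=0$.
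For $b=0$, a nonzero solution of \eqref{eq:reduced} is $U=\frac13\int wS^3$,
$V=(s-a)S^3$. For $b\neq0$, integrating the second equation against $S^3$ gives
$U=0$. Then $V$ is a multiple of $S^3$ with $\int wV=0$, so $V=0$.
\end{proof}

\subsection{Results on proportional feedback control}

\begin{lem}\label{lem:zeros}
Let $k\geq0$, and let $m$, $\gamma$ and $E$ be as in \eqref{eq:E}.
\begin{enumerate}
 \item[(I)] $E$ has no zero with $\re\lambda\geq0$ if
 \begin{equation}\label{eq:criterion}
  m>0,\qquad E(0)>0,\qquad a+\frac{|\gamma|}{28(m+2)^2}<\sqrt{1+m}.
 \end{equation}
 \item[(II)] If $a>1$ and $\gamma\leq0$, then $E$ has a real zero
 $\lambda\geq a^2-1$.
 \item[(III)] If $a>1$ and $0<\gamma\leq\frac3{25}\Gamma$, then $E$ has a zero
 with $\re\lambda>0$.
\end{enumerate}
\end{lem}

\begin{proof}
Write $s=\sqrt{1+\lambda}=p+iq$, so that $p^2-q^2=1+\re\lambda$.

\textbf{(I)} Let $\re\lambda\geq0$ and $\lambda\neq0$. From $\lambda=(s-1)(s+1)$
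and \eqref{eq:N} we get
\[
 \frac{E(\lambda)}{\lambda}=\frac{E(0)}{\lambda}+s+\frac{m}{s+1}-a
 -\gamma\int\frac{\dd\tau(\mu)}{(\lambda+k-\mu)(k-\mu)}.
\]
The first term on the right has nonnegative real part. The integral has modulus
at most $1/(28(m+2)^2)$, since $k-\mu\geq m+2$. Finally, $q^2\leq p^2-1$ gives
$p\geq1$ and $|s+1|^2\leq2p(p+1)$, so
\[
 \re\Bigl(s+\frac m{s+1}\Bigr)\geq p+\frac m{2p}\geq\sqrt{p^2+m}\geq\sqrt{1+m}.
\]
By \eqref{eq:criterion}, $\re\bigl(E(\lambda)/\lambda\bigr)>0$.

\textbf{(II)} We have $E(a^2-1)=\gamma N(a^2-1+k)\leq0$, while
$E(\lambda)\to+\infty$ as $\lambda\to+\infty$.

\textbf{(III)} Suppose first that $m\geq0$. Take $s=(a+1)/2$, that is,
$\lambda=(a-1)(a+3)/4>0$. Then $\lambda+k\geq\frac54$, so
$N(\lambda+k)\leq\frac{57}{56}$ and
\[
 E(\lambda)\leq-\tfrac18(a-1)^2(a+3)+\tfrac3{25}\cdot\tfrac{57}{56}\,\Gamma<0.
\]
As in (II), $E$ has a positive zero.

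Now suppose that $m<0$, and let $\gamma$ range over $[0,\frac3{25}\Gamma]$. At
$\gamma=0$, the function $E$ has the positive zero $a^2-1$. Its zeros in
$\re\lambda\geq0$ stay bounded, because $N$ is bounded. By the argument
principle, it suffices to exclude zeros on the imaginary axis. We have
$E(0)=(1-a)m+\gamma N(k)>0$. Suppose that $E(i\omega)=0$, where by conjugation
we may take $\omega=2pq>0$. Since $\im N(k+i\omega)<0$,
\[
 0\leq\im\bigl[(s-a)(i\omega+m)\bigr]=q\bigl(2p(p-a)+m\bigr),
\]
which forces $p>a$. But then
\[
 \gamma\,|N(k+i\omega)|=|s-a|\,|i\omega+m|\geq q\omega=2p(p^2-1)
 >2a(a^2-1)>\Gamma.
\]
This contradicts $\gamma|N|\leq\frac3{25}\cdot\frac{22}{21}\Gamma$.
\end{proof}

\subsection{Finishing the proof of Theorem \ref{thm:main}}

\begin{proof}
By Lemmas~\ref{lem:limit}(I), \ref{lem:E} and~\ref{lem:zeros}(I), any gain
$k=m+\frac54$ that satisfies \eqref{eq:criterion} stabilises the pulse for all
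sufficiently small $\eps$. Recall that $E(0)=(1-a)m+\gamma N(k)$, with
$1<N(k)\leq\frac{22}{21}$.

\textbf{Part 1.} If $a<1$, or if $a=1$ and $\gamma>0$, then \eqref{eq:criterion}
holds for all large $m$.

\textbf{Part 3(a).} Here $\gamma\geq\frac65\Gamma$, and the stated gain
corresponds to $m=\gamma/(a-1)\geq\frac65(a^2-1)$. Thus
$E(0)=\gamma(N(k)-1)>0$. Since $(m+2)^2\geq8m$, the number
$\delta=\gamma/(28(m+2)^2)$ is at most $(a-1)/224$. Hence
\[
 (a+\delta)^2-1=(a-1+\delta)(a+1+\delta)
 \leq\bigl(\tfrac{225}{224}\bigr)^2(a^2-1)<m,
\]
and \eqref{eq:criterion} holds.

\textbf{Parts 2 and 3(b).} Here $a>1$ and $\gamma\leq\frac3{25}\Gamma$. By
Lemma~\ref{lem:limit}(II), we need a reduced eigenvalue with $\re\lambda>0$ for
each $k\in[-1,\infty]$. For $-1\leq k<0$, equation \eqref{eq:reduced} is solved
by $\lambda=-k$ and $(U,V)=(0,w')$. For $k=\infty$, it is solved by
$\lambda=a^2-1$ and $(U,V)=(1,0)$. For $0\leq k<\infty$,
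Lemma~\ref{lem:zeros}(II) or (III) gives a zero of $E$ with $\re\lambda>0$,
which is a reduced eigenvalue by Lemma~\ref{lem:E}.
\end{proof}

\end{document}
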